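# Wielandt Iteration in Real Arithmetic: Dense Convergence and Failure with Positive Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wielandt's 1944 variable-shift inverse iteration is Newton's method on the system $(A-\sigma I)x=0$, $c^Tx=1$. We study its global behavior in exact real arithmetic, with no damping and no symmetry assumption. If the real matrix $A$ is diagonalizable over $\mathbb C$ and the system has a real solution, then the iteration converges quadratically from an open dense set of real starting points. In this generality "open dense" cannot be replaced by "almost every." For generic $A$ and $c$, the invariant plane of a conjugate pair of eigenvalues attracts a set of positive measure exactly when a certain lens determined by the pair contains no other eigenvalue. For diagonalizable $A$ we also show that, from almost every starting point that fails, the signs of the eigenvalue corrections have the block frequencies of a fair coin. Whether failure has measure zero when all eigenvalues are real is left open.

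**Key words.** Wielandt iteration, Newton's method, shifted inverse iteration, general convergence, riddled basin

**AMS subject classifications.** 65F15, 49M15, 37N30

# PART I: Motivation and History

## 1. Introduction

This paper is concerned with one question: What does Wielandt iteration do when it is started far from an eigenpair?

Tapia, Dennis, and Schäfermeyer [15] single out this algorithm as the first application of Newton's method to the eigenvalue problem. They report experiments in which it converged on both symmetric and nonsymmetric real matrices. The equivalence with Newton's method explains the local rate, but it gives little reason to expect good global behavior. Newton's method for the cubic $s^3-2s+2$ already has an attracting cycle, and Rayleigh quotient iteration (RQI) can fail on an open set when the matrix is nonsymmetric [7]. We show that for a diagonalizable matrix, Wielandt iteration never fails on an open set, provided there is a real solution to find.

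### 1.1. Overview of Paper

The rest of Part I states the results and describes earlier work. Part II contains the proofs. Section 3 rewrites the iteration as a map of an abelian group. Section 4 gives two identities for this map, and section 5 derives a volume estimate from them. Convergence is treated in section 6, failure in section 7, and defective matrices in section 8. Section 9 concludes, and Appendix A records the standard tools that we use.

### 1.2. Wielandt Iteration

Let $A\in\mathbb R^{n\times n}$ and $0\ne c\in\mathbb R^n$. Wielandt took $c$ to be a natural basis vector. Consider the system
$$(A-\sigma I)x=0,\qquad c^Tx=1. \tag{1.1}$$
A *start* is a real pair $(x_0,\sigma_0)$ with $c^Tx_0=1$. The starts form an $n$-dimensional affine space $S$, which we equip with Lebesgue measure.

**Wielandt Iteration.** Given $(x,\sigma)\in S$, obtain $(x_+,\sigma_+)$ as follows.

(a) Solve $(A-\sigma I)y=x$.

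(b) Set $x_+=y/c^Ty$.

(c) Set $\sigma_+=\sigma+1/c^Ty$.

We call the step *regular* if $\sigma$ is not an eigenvalue and $c^Ty\neq0$. A regular step is the Newton step for (1.1); see [15, Theorem 3.1], whose proof applies to any $c$.

Except in section 8, $A$ is diagonalizable over $\mathbb C$. Call an eigenvalue *visible* if it has an eigenvector $x$ with $c^Tx\ne0$. Let $\lambda_1,\dots,\lambda_m$ be the distinct visible eigenvalues and $P_1,\dots,P_m$ their spectral projectors. Thus (1.1) has a real solution exactly when some $\lambda_j$ is real.

If $\sigma=\lambda_j$ and $c^TP_jx\neq0$, we let the step return the solution $(P_jx/c^TP_jx,\lambda_j)$. This is the limit of nearby regular steps, and it is the Newton step when $\lambda_j$ is simple. With this convention the step is continuous on an open subset of $S$. It always satisfies
$$\sigma_+=c^TAx_+. \tag{1.2}$$

Let $\mathcal C$ be the set of starts for which every step is defined and $(x_k,\sigma_k)$ converges to a solution of (1.1).

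### 1.3. The Main Results

**THEOREM 1.1.** *Let $A$ be diagonalizable over $\mathbb C$, and suppose that (1.1) has a real solution. Then $\mathcal C$ is open and dense in $S$. From each start in $\mathcal C$ the convergence is $q$-quadratic or finite.*

The hypotheses hold for every symmetric $A$ and every $c\neq0$. They also allow $A$ to be highly nonnormal, with all but one of its eigenvalues nonreal.

A sequence of signs is *normal* if, for every $r$, each block of $r$ signs occurs in it with limiting frequency $2^{-r}$.

**THEOREM 1.2.** *Let $A$ be diagonalizable over $\mathbb C$. For almost every start, all steps are defined, and either the start lies in $\mathcal C$ or the signs of $\sigma_{k+1}-\sigma_k$ form a normal sequence.*

The second alternative does occur. For a nonreal eigenvalue $\zeta$, let $\Pi$ be the real invariant plane belonging to $\zeta$ and $\bar\zeta$. Let $\mathcal P$ be the set of starts for which every step is defined and the angle between $x_k$ and $\Pi$ tends to zero. Define the *lens*
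$$\Lambda=\{t\in\mathbb C:\ |t-\zeta|\le|\zeta-\bar\zeta|\ \text{ and }\ |t-\bar\zeta|\le|\zeta-\bar\zeta|\}.$$

**THEOREM 1.3.** *Let $A$ have $n\geq3$ distinct eigenvalues, all visible, and let $\zeta$ be a nonreal eigenvalue.*

(a) *If $\Lambda$ contains no eigenvalue other than $\zeta$ and $\bar\zeta$, then $\mathcal P$ has positive measure. On a subset of positive measure the angle decays exponentially, and the shifts $\sigma_k$ are equidistributed for the Cauchy law with center $\operatorname{Re}\zeta$ and scale $|\operatorname{Im}\zeta|$.*

(b) *If the interior of $\Lambda$ contains an eigenvalue, then $\mathcal P$ has measure zero.*

**COROLLARY 1.4.** *For every $n\ge3$ and $c\neq0$ there is a nonempty open set of real matrices for which $S\setminus\mathcal C$ is nowhere dense and has positive measure.*

*Proof.* The lens of $\pm i$ meets the real axis in $[-\sqrt3,\sqrt3]$. Take a matrix with eigenvalues $\pm i,2,\dots,n-1$, all visible. Theorems 1.1 and 1.3(a) apply to it and to all nearby matrices. Since $\Pi$ contains no real eigenvector, $\mathcal P$ and $\mathcal C$ are disjoint. ∎

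## 2. The Historical Development of the Global Question

**1944–1979 – Wielandt, Unger, and Peters–Wilkinson.** Wielandt [17] proposed the iteration. Unger [16] and Peters and Wilkinson [12] reached it through Newton's method, from which local quadratic convergence at a simple eigenvalue follows. See [15] for the full history.

**1953–1961 – Barna.** For a polynomial whose roots are real and simple, Barna [5] proved that the scalar Newton method converges from almost every real starting point. The cubic in section 1 shows that nonreal roots can produce an open set of failures.

**1987 – McMullen.** McMullen [11] calls an algorithm *generally convergent* if it succeeds on an open dense set of problems and starting points. He proved that no purely iterative rational algorithm in one complex variable is generally convergent for polynomials of degree four or more. In several variables, general convergence has since been disproved for the Weierstrass method [14], which is itself a Newton method, and for the Ehrlich–Aberth method [9]. Theorem 1.1 is a positive result of this type over the reals.

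**1989–1990 – Batterson–Smillie.** Building on work of Ostrowski and of Parlett and Kahan, Batterson and Smillie [6] proved that symmetric RQI converges from almost every starting vector. They then found open sets of real nonsymmetric matrices for which RQI fails on an open set of starting vectors [7]. These results are the closest predecessors of ours.

**1992 – Alexander–Yorke–You–Kan.** These authors [1] introduced *riddled basins*. Such a basin has positive measure but no interior, and it arises when a chaotic invariant subspace attracts on average. This is the mechanism behind Corollary 1.4.

**2005–2022 – Methods designed for global convergence.** Global guarantees are known for a modified Newton method for Hermitian matrices [3], for homotopy continuation [2], and for inverse iteration with specially designed shifts [4]. We know of no published global convergence theorem for the unmodified real iteration (a)–(c).

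Two ideas in our proofs have precedents outside numerical analysis. Rantzer [13] uses an expanding density in place of a Lyapunov function. Diller and Lin [8] study rational surface maps that multiply a logarithmic volume form by a constant.

# PART II: Global Theory

Throughout Part II, $C$ denotes positive constants that may change from line to line. They may depend on $A$, $c$, and other data fixed in advance, but not on the number of steps.

## 3. Wielandt Iteration as a Map of a Group

If $m=1$, then (1.2) gives $\sigma_1=\lambda_1$ whenever $\sigma_0$ is not an eigenvalue, and the next step returns a solution. Theorems 1.1 and 1.2 are then immediate, so assume $m\ge2$.

Let $W$ consist of the $w\in\mathbb C^m$ such that $w_l=\bar w_j$ whenever $\lambda_l=\bar\lambda_j$. Under componentwise operations $W$ is a real algebra of dimension $m$, and it contains $\lambda=(\lambda_1,\dots,\lambda_m)$. Write $\langle w\rangle=\sum_jw_j$.

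The formula $w(x)_j=c^TP_jx$ defines a linear map of $\mathbb R^n$ onto $W$, with
$$w(Ax)=\lambda\,w(x),\qquad \langle w(x)\rangle=c^Tx. \tag{3.1}$$

Let $G$ be the group of invertible elements of $W$ modulo nonzero real scalars. It is an open subset of the real projective space of $W$, and we denote a point of $G$ and a representative of it by the same letter. Let $\mu$ be Haar measure on $G$. Define
$$a=\langle w\rangle,\qquad b=\langle\lambda w\rangle,\qquad \ell=a\lambda-b,\qquad F(w)=w/\ell . \tag{3.2}$$
The vector $F(w)$ is defined when $\ell$ is invertible, and it does not change when $w$ is rescaled. Let $f(w)$ be its class in $G$. When $a\neq0$, put $\sigma(w)=b/a$. Then $f(w)$ is the class of $w/(\lambda-\sigma(w))$.

Let $S_0$ be the set of starts for which $w(x_0)$ is invertible and $\sigma_0$ is not an eigenvalue. It is open and has full measure. Define
$$\Theta:S_0\to G,\qquad \Theta(x_0,\sigma_0)=w(x_0)/(\lambda-\sigma_0).$$
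This map is a submersion, as one sees by varying $x_0$ alone. Its image contains every point with $(a,b)\ne(0,0)$.

By (1.2) and (3.1), as long as the steps are regular,
$$w(x_{k+1})=f^k(\Theta(x_0,\sigma_0))\ \text{ in }G,\qquad \sigma_{k+1}=\sigma(w(x_{k+1})). \tag{3.3}$$
Let $H$ be the union of the hyperplane $a=0$ and the hyperplanes $b=ta$, where $t$ runs over the real eigenvalues of $A$. The map $f$ is defined off $H$, and the steps are regular as long as the orbit in (3.3) avoids $H$.

For each real $\lambda_j$ put $\rho_j(w)=\max_{l\ne j}|w_l/w_j|$ and $T_j=\{\rho_j<\eta\}$. Let $T$ be the union of these *traps*. The constant $\eta$ is fixed by the following local lemma.

**LEMMA 3.1.** *For sufficiently small $\eta\in(0,1)$, a start lies in $\mathcal C$ if and only if $w(x_k)\in T$ for some $k\ge1$. Consequently $\mathcal C$ is open. The convergence from $\mathcal C$ is $q$-quadratic or finite.*

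*Proof.* Let $w=w(x_k)\in T_j$ with $k\ge1$, and let $m\eta\le1/2$. Since $\langle w\rangle=1$ and $\sigma_k=\langle\lambda w\rangle$, we have $|\sigma_k-\lambda_j|\le C\rho_j(w)$. For small $\eta$ this gives
$$|\lambda_j-\sigma_k|\le\tfrac12|t-\sigma_k|$$
for every eigenvalue $t\neq\lambda_j$, visible or not.

It follows that the step is defined. It leaves $P_jx/w_j$ unchanged and multiplies every other spectral component of $x/w_j$ by $(\lambda_j-\sigma_k)/(t-\sigma_k)$. Hence the iterates remain in $T_j$ and converge to a solution. The converse is clear, and openness follows from the continuity of the steps.

The iterates lie in the Krylov space of $x_0$, on which $A$ has simple eigenvalues. There the iteration is Newton's method with a nonsingular Jacobian at the limit, which gives the rate. ∎

## 4. Two Identities

**LEMMA 4.1.** *The Jacobian of $f$ with respect to $\mu$ equals $2$ throughout the domain of $f$.*

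*Proof.* Near each $w\in G$ use the coordinates $h\mapsto we^h$, with $h\in W/\mathbb R$. In all of these charts $\mu$ is the same multiple of Lebesgue measure.

Suppose that $a\neq0$ and write $\sigma=\sigma(w)$. The derivative of $\sigma$ is
$$\sigma'(h)=\langle(\lambda-\sigma)wh\rangle/a .$$
The derivative of $f$ is therefore $h\mapsto h+\sigma'(h)/(\lambda-\sigma)$. This rank-one modification of the identity has determinant
$$1+\sigma'\big(1/(\lambda-\sigma)\big)=1+\langle w\rangle/a=2.$$
The case $a=0$ follows by continuity. ∎

In particular $f$ is a local diffeomorphism. Preimages of null sets are null, and preimages of nowhere dense sets are nowhere dense.

**LEMMA 4.2.** *If $w$ and $w'$ are distinct points of $G$ with $f(w)=f(w')$, then $F(w')=-F(w)$. Hence $f$ is at most two-to-one.*

*Proof.* Put $y=F(w)$ and $F(w')=\alpha y$ with $\alpha$ real. Then $w=\ell y$ and $w'=\alpha\ell'y$, where primes denote the quantities (3.2) for $w'$. Thus
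$$\langle\ell\ell'y\rangle=\langle\ell'w\rangle=a'b-ab',\qquad \alpha\langle\ell\ell'y\rangle=\langle\ell w'\rangle=ab'-a'b .$$
If $a'b=ab'$, then $\ell$ and $\ell'$ are proportional, and so are $w$ and $w'$. This is excluded, so $\alpha=-1$. The last claim holds because three nonzero vectors cannot be pairwise opposite. ∎

By themselves these lemmas give no net expansion, since $f$ doubles volume but may also fold it in two. The following consequence is where a real eigenvalue enters.

**COROLLARY 4.3.** *If some $\lambda_j$ is real, then $f$ is injective on every connected subset of its domain.*

*Proof.* The function $F(w)_j$ is real, continuous, and never zero, so it has one sign on a connected set. Apply Lemma 4.2. ∎

## 5. The Volume Estimate

Define the *height* of $w\in G$ by $M(w)=\max_{j,l}\log|w_j/w_l|$. The group $G$ is the product of a compact group and a vector space of dimension less than $m$, and $M$ is a norm on the second factor. Therefore
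$$\mu\{M\le K\}\le CK^m\qquad(K\ge1). \tag{5.1}$$

For measurable $V$ in the domain of $f^N$, Lemma 4.1 and a change of variables give
$$2^N\mu(V)=\int_G\#\big(V\cap f^{-N}(y)\big)\,d\mu(y). \tag{5.2}$$
By Lemma 4.2 it follows that $\mu(f^{-k}B)\le\mu(B)$ for every measurable $B$.

**PROPOSITION 5.1.** *Fix $M_0>0$. There is a constant $C$ with the following property for all $N,\nu\ge1$. Let $V\subset\{M\le M_0\}$ be measurable. Suppose that $f^N$ is defined and at most $\nu$-to-one on $V$, and that $f^k(V)$ misses $T$ for $0\le k<N$. Then*
$$\mu(V)\le C\nu N^{2m}2^{-N}.$$

*Proof.* We may assume that $N$ is large. Put $\delta=e^{-2N}$. Call $w$ *close* if $a\ne0$ and $|\sigma(w)-\lambda_j|<\delta$ for some real $\lambda_j$.

At a point of the domain that is not close, all the ratios $|\ell_j/\ell_l|$ are at most $1+C/\delta$. Hence $M(f(w))\le M(w)+CN$ there. With this last constant put $K=M_0+CN^2$, and let $B$ be the set of close points outside $T$ of height at most $K$.

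Let $w\in V$. Either none of $w,\dots,f^{N-1}(w)$ is close, in which case $M(f^N(w))\le K$, or the first close one belongs to $B$. By (5.1) and (5.2),
$$\m(V)\le C\nu2^{-N}K^m+N\mu(B). \tag{5.3}$$

To estimate $\mu(B)$, split $B$ according to the real $\lambda_j$ to which $\sigma(w)$ is close and the index $l\ne j$ that maximizes $|w_l|$. Since $w\notin T_j$, we have $|a|\le m|w_l|/\eta$. Therefore
$$\Big|\sum_{r\ne j}(\lambda_j-\lambda_r)w_r\Big|=|a|\,|\lambda_j-\sigma(w)|\le C\delta|w_l|. \tag{5.4}$$

Normalize $w_j=1$, so that $\mu$ becomes a product of Haar measures on copies of $\mathbb R^*$ and $\mathbb C^*$. Fix all coordinates except $w_l$ and its conjugate.

- If $\lambda_l$ is real, (5.4) has the form $|\lambda_j-\lambda_l+s/w_l|\le C\delta$ with $s$ fixed. This confines $w_l$ to a set of measure $O(\delta)$ for $dw_l/|w_l|$.
- If $\lambda_l$ is not real, fix $|w_l|$ as well. Then (5.4) confines $\cos\arg\big((\lambda_j-\lambda_l)w_l\big)$ to an interval of length $O(\delta)$. This confines $\arg w_l$ to a set of measure $O(\sqrt\delta)$.

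All logarithmic moduli lie in $[-K,K]$, so integration gives $\mu(B)\le C\sqrt\delta K^m=Ce^{-N}K^m$. Insert this in (5.3) and use $Ne^{-N}\le C2^{-N}$. ∎

## 6. Convergence from an Open Dense Set

**PROPOSITION 6.1.** *Suppose that some $\lambda_j$ is real. Then every nonempty open subset of $G$ contains a point whose orbit reaches $T$ without meeting $H$ beforehand.*

*Proof.* Let $U\subset\{M\le M_0\}$ be nonempty, open, and connected. Suppose that no orbit from $U$ reaches $T$ in $N$ or fewer steps.

We claim that $f^N$ is defined on all of $U$. Assume inductively that $f^k$ is defined on $U$, where $k<N$. Then $U_k=f^k(U)$ is open and connected.

Suppose that some $\ell_j$ vanishes at a point of $U_k$. If $\lambda_j$ is nonreal, then $a=b=0$ at that point, and all components of $\ell$ vanish. We may therefore take $\lambda_j$ to be real. The linear forms $a$ and $\ell_j$ are independent, so $U_k$ contains a point $w^*$ with $\ell_j=0$ and $a\ne0$. At $w^*$ we have $\ell_l=a(\lambda_l-\lambda_j)\ne0$ for $l\ne j$. Hence, as $w\to w^*$ off the hyperplane $\ell_j=0$,
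$$\frac{F(w)_l}{F(w)_j}=\frac{w_l\,\ell_j}{w_j\,\ell_l}\longrightarrow0\qquad(l\ne j).$$
Some point of $U_k$ is then mapped into $T_j$, contrary to our supposition. This proves the claim.

By Corollary 4.3, $f$ is injective on each $U_k$ with $k<N$. Proposition 5.1 with $\nu=1$ now gives
$$\mu(U)\le CN^{2m}2^{-N}. \tag{6.1}$$
This is false for large $N$. Thus some $f^k$ maps a nonempty open subset of $U$ into $T$. Removing the finitely many nowhere dense sets $f^{-r}(H)$, $0\le r<k$, leaves a point with the required property. ∎

*Proof of Theorem 1.1.* Lemma 3.1 gives openness and the rate. The set $S_0$ is dense and $\Theta$ is an open map, so Proposition 6.1, (3.3), and Lemma 3.1 give density. ∎

*Remark 6.2.* The argument is quantitative. A ball of small radius $r$ about a fixed point of $S_0$ has an image under $\Theta$ of measure at least $r^{m-1}/C$. By (6.1), for all sufficiently small $r$ the ball contains a start that enters a trap within $m\log_2(1/r)$ steps.

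*Proof of Theorem 1.2.* Almost every orbit in $G$ avoids $H$ forever. For such an orbit and $k\ge1$,
$$\sigma_{k+1}-\sigma_k=1/\langle F(w(x_k))\rangle .$$
By Lemma 4.2, a point $w$ with such an orbit is determined by $f^N(w)$ together with the signs of $\langle F(f^k(w))\rangle$, $0\le k<N$.

Fix a block of signs, a tolerance, and $M_0$. By (A.1) there is $\kappa>0$ such that at most $C2^Ne^{-\kappa N}$ words of length $N$ contain the block with a frequency outside the tolerance.

Let $V_N$ consist of the points of height at most $M_0$ whose orbits avoid $H\cup T$ forever and whose first $N$ signs form such a word. Proposition 5.1 gives $\mu(V_N)\le CN^{2m}e^{-\kappa N}$, which is summable. Apply the Borel–Cantelli lemma for countably many blocks, tolerances, and values of $M_0$. Finally, pull back by the submersion $\Theta$. ∎

The classical choice of a coordinate vector and the corresponding diagonal entry is only a single start. It nevertheless succeeds for generic matrices.

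**COROLLARY 6.3.** *Take $c=x_0=e_1$ and $\sigma_0=a_{11}$. The iteration converges for an open dense subset of the real matrices having distinct eigenvalues, at least one of them real. It also converges for an open dense subset of the symmetric matrices.*

*Proof.* We may assume that $n\geq 2$, that the eigenvalues are distinct, and that $e_1^TPe_1\ne0$ for every spectral projector $P$. Indeed, the last two conditions amount to the nonvanishing of $\det(e_1^TA^{j+l}e_1)_{j,l=0}^{n-1}$. This polynomial is not identically zero even on the symmetric matrices.

Since $\sigma_0=\sigma(w(e_1))$, the iteration follows the orbit of $w=w(e_1)$ under $f$. Similarities near the identity preserve $\lambda$ and move $w$ through a neighborhood in $\{\langle w\rangle=1\}$:

- In the general case, conjugation by $I+(x-e_1)e_1^T$ with $e_1^Tx=1$ replaces $w$ by $w(x)$.
- In the symmetric case, conjugation by an orthogonal $Q$ replaces $w_j$ by $\|P_jQe_1\|_2^2$.

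Proposition 6.1 gives density. Openness follows because finitely many regular steps depend continuously on $A$, and $\eta$ can be chosen locally uniformly. ∎

**COROLLARY 6.4.** *Let $p$ be a real monic polynomial of degree $n$ with simple roots, at least one of them real. For real $\sigma$ and real monic $g$ of degree $n-1$, Newton's method on the equation $p(s)=(s-\sigma)g(s)$ is*
$$\sigma_+=\sigma-\frac{p(\sigma)}{g(\sigma)},\qquad g_+(s)=\frac{p(s)+(\sigma_+-\sigma)g(s)}{s-\sigma}.$$
*It converges to a real factorization from an open dense set of pairs $(g,\sigma)$.*

*Proof.* Let $A$ be multiplication by $s$ on $\mathbb R[s]/(p)$, and let $c^T$ extract the coefficient of $s^{n-1}$. The Wielandt step and the Newton step both read $(s-\sigma)g_+=p+(\sigma_+-\sigma)g$. Apply Theorem 1.1. ∎

## 7. Failure on a Set of Positive Measure

We now prove Theorem 1.3. The iteration commutes with real affine changes of the eigenvalue variable, so we may take $\lambda_1=i$ and $\lambda_2=-i$ to be the given pair.

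Near the plane, represent a point by $w_1=ie^{i\phi}$ and $v=(w_3,\dots,w_n)$, with $\phi$ real. The pairs $(\phi,v)$ and $(\phi+\pi,-v)$ represent the same point. The maximum norm $\|v\|$ is comparable to the angle with $\Pi$. We have
$$a=-2\sin\phi+\sum_{j\ge3}v_j,\qquad b=-2\cos\phi+\sum_{j\ge3}\lambda_jv_j. \tag{7.1}$$
Thus $\ell_1=2e^{-i\phi}E$ and $\ell_l=2q_l$ for $l\ge3$, where
$$E=1+\tfrac12e^{i\phi}\sum_{j\ge3}(i-\lambda_j)v_j,\qquad q_l=Q_l(\phi)+\tfrac12\sum_{j\ge3}(\lambda_l-\lambda_j)v_j,$$
and $Q_l(\phi)=\cos\phi-\lambda_l\sin\phi$. In these coordinates $f$ is
$$\phi_+=2\phi-\arg E,\qquad (v_+)_l=v_l\,|E|/q_l. \tag{7.2}$$
Fix $C_0$ such that $|\arg E|\le C_0\|v\|$ for small $v$.

On $v=0$ we recover the classical angle doubling of Newton's method for $s^2+1$, with $\sigma=\cot\phi$. Since $2Q_l=(1+i\lambda_l)e^{i\phi}+(1-i\lambda_l)e^{-i\phi}$, Jensen's formula gives
$$\chi_l:=\frac1\pi\int_0^\pi\log|Q_l|\,d\phi=\log\frac{\max(|\lambda_l-i|,|\lambda_l+i|)}2. \tag{7.3}$$
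Hence $\chi_l>0$ when $\lambda_l$ is outside the lens, and $\chi_l<0$ when it is in the interior.

### 7.1. Proof of Theorem 1.3(a)

Choose $\gamma$ with $0<2\gamma<\min_l\chi_l$. By the ergodic theorem, for almost every $\psi$ the averages of $\log|Q_l(2^k\psi)|$ tend to $\chi_l$. In particular the individual terms are $o(k)$.

There are therefore $\delta\in(0,1)$ and a compact set $\Gamma\subset(0,\pi)$ of positive length such that, for $\psi\in\Gamma$, the sequence $2^k\psi$ is equidistributed modulo $\pi$ and
$$|Q_l(2^k\psi)|\ge2\delta_k,\qquad \prod_{r<k}|Q_l(2^r\psi)|\ge\delta e^{2\gamma k} \tag{7.4}$$
for all $k\ge0$ and $l\ge3$. Here $\delta_k=\delta e^{-\gamma k}$.

Put $\epsilon_k=\epsilon e^{-2\gamma k}$, where $\epsilon$ will be small in terms of $A$, $\gamma$, and $\delta$. The constants $C$ below do not depend on $\epsilon$. Fix an initial value $u$ of $v$ with $\|u\|\le\delta\epsilon/2$.

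**Step 1: Each $\psi\in\Gamma$ is followed by a true orbit.** Consider the sequences $(\phi_k,v_k)_{k\ge0}$ that satisfy
$$|\phi_k-2^k\psi|\le C_0\epsilon_k,\qquad\|v_k\|\le\epsilon_k. \tag{7.5}$$
They form a convex set that is compact in the product topology. Write $E_k$ and $q_{k,l}$ for the values of $E$ and $q_l$ at $(\phi_k,v_k)$. Then
$$|E_k-1|\le C\epsilon_k,\qquad|q_{k,l}-Q_l(2^k\psi)|\le C\epsilon_k .$$
For small $\epsilon$ we have $|q_{k,l}|\ge\delta_k$. Moreover, since $\sum_k\epsilon_k/\delta_k$ is small, (7.4) yields
$$\prod_{r<k}|E_r/q_{r,l}|\le2\delta^{-1}e^{-2\gamma k}.$$

Consequently the formulas
$$\tilde\phi_k=2^k\psi+\sum_{r\ge k}2^{k-r-1}\arg E_r,\qquad \tilde v_{k,l}=u_l\prod_{r<k}\frac{|E_r|}{q_{r,l}}$$
define a continuous map of the set (7.5) into itself. By the Schauder–Tychonoff theorem it has a fixed point. A fixed point is an orbit of (7.2) with $v_0=u$.

**Step 2: These orbits occupy positive measure.** Let $Z_u$ be the set of $\phi_0$ such that the orbit of $(\phi_0,u)$ satisfies (7.5) for some $\psi\in\Gamma$. Necessarily $\psi=\lim2^{-k}\phi_k$. By Step 1, the map $\phi_0\mapsto\psi$ takes $Z_u$ onto $\Gamma$. We show that it is Lipschitz.

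Take two such orbits, and put $h=|\phi_0-\phi_0'|$. We prove by induction that
$$|\phi_k-\phi_k'|\le2^{k+1}h,\qquad\|v_k-v_k'\|\le2^kh. \tag{7.6}$$
Assume (7.6) at all times $r<k$. The ratio of the two multipliers $|E_r|/q_{r,l}$ and $|E'_r|/q'_{r,l}$ then differs from $1$ by at most $C2^rh/\delta_r$.

We use an elementary fact. If $z=z'\prod_r(1+e_r)$ and $|z|,|z'|\le\epsilon_k$, then $|z-z'|\le2\epsilon_k\sum_r|e_r|$. This is trivial when the sum exceeds $1$, and otherwise it follows from $e^s-1\le2s$. It gives
$$\|v_k-v_k'\|\le C(\epsilon/\delta)e^{-\gamma k}2^kh,$$
together with the corresponding bound at each earlier time. Hence, for $r<k$,
$$|\arg E_r-\arg E_r'|\le C\big(\epsilon_r|\phi_r-\phi_r'|+\|v_r-v_r'\|\big)\le C(\epsilon/\delta)e^{-\gamma r}2^rh .$$
By (7.2),
$$2^{-k}|\phi_k-\phi_k'|\le h+C(\epsilon/\delta)h\sum_{r\ge0}e^{-\gamma r}.$$
For small $\epsilon$ these estimates establish (7.6) at time $k$.

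Thus $|\psi-\psi'|\le2h$, and $Z_u$ has at least half the length of $\Gamma$. The set of all pairs $(\phi_0,u)$ with $\|u\|\le\delta\epsilon/2$ and $\phi_0\in Z_u$ is compact, and it has positive measure by Fubini's theorem.

Remove the null set of points that lie outside $G$ or whose orbits meet $H$. The preimage under $\Theta$ of what remains is a subset of $\mathcal P$ of positive measure. On it the decay is exponential by (7.5). By (7.1), the shifts have the form $\cot(2^k\psi+o(1))$, which gives the Cauchy law. ∎

### 7.2. Proof of Theorem 1.3(b)

Let $\chi_l<0$. Choose $\beta>0$ so small that the $\pi$-periodic Lipschitz function $g=\log(|Q_l|+\beta)$ has negative mean.

Let $Y$ be the set of points of height at most $M_0$ whose orbits are defined forever and satisfy $\|v_k\|\le\epsilon$ for all $k\ge0$. Here $\epsilon<1$ is small and independent of $M_0$. These orbits miss $T$. Every start in $\mathcal P\cap S_0$ has only regular steps, and its orbit eventually enters such a set $Y$ for some integer $M_0$. It therefore suffices to prove that $\mu(Y)=0$.

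Fix $N$, and assign to each point of $Y$ the angle $\psi=2^{-N}\phi_N$. By (7.2),
$$|\phi_k-2^k\psi|\le C_0\epsilon\qquad(0\le k\le N). \tag{7.7}$$
For small $\epsilon$ this implies $\log|q_{k,l}/E_k|\le g(2^k\psi)$. Since $|v_{0,l}|\ge e^{-M_0}$ and $|v_{N,l}|\le1$, we obtain
$$\sum_{k<N}g(2^k\psi)\ge-M_0. \tag{7.8}$$

**Step 1: Few angles satisfy (7.8).** Given $\phi_N$ modulo $\pi$, there are $2^N$ possible values of $\psi$ modulo $\pi$. A uniformly chosen one is produced by $N$ successive maps $\phi\mapsto(\phi+\pi\xi)/2$ of $[0,\pi)$, with independent fair bits $\xi$.

Changing one bit changes the sum in (7.8) by at most $\pi\operatorname{Lip}(g)$. The expected value of $g$ after $r$ halvings is a Riemann sum with $2^r$ points. So the expectation of the sum is $N$ times the mean of $g$, plus $O(1)$. By (A.1), at most $C2^Ne^{-\kappa N}$ values of $\psi$ satisfy (7.8), for some $\kappa>0$.

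**Step 2: The angle determines the preimage.** Suppose that two distinct points of $Y$ have the same image under $f^N$. Let $k<N$ be the last time at which their orbits differ. The first component of $F$ is $ie^{2i\phi}/(2E)$, so Lemma 4.2 gives
$$\phi_k-\phi_k'=\pi/2+O(\epsilon)\pmod\pi .$$
By (7.7), $\psi\ne\psi'$ modulo $\pi$.

Thus $f^N$ is at most $C2^Ne^{-\kappa N}$-to-one on $Y$. Proposition 5.1 gives $\mu(Y)\le CN^{2m}e^{-\kappa N}$ for every $N$, so $\mu(Y)=0$. ∎

## 8. Matrices That Need Not Be Diagonalizable

Without diagonalizability we prove a weaker statement. It still rules out any open set of starts whose shifts stay a fixed distance from the real spectrum.

**THEOREM 8.1.** *Let $A$ be any real matrix for which (1.1) has a real solution, and let $\epsilon>0$. The starts from which finitely many regular steps produce a shift at distance less than $\epsilon$ from a real eigenvalue form an open dense subset of $S$.*

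*Proof.* Openness is clear. Let $p$ be the monic polynomial of least degree with $c^Tp(A)=0$. The eigenvalue $t_0$ of a real solution is a root of $p$. If $\deg p=1$, then (1.2) gives $\sigma_1=t_0$, so assume $\deg p\ge2$.

Take $W=\mathbb R[s]/(p)$ and $\lambda=s$. Let $\langle h\rangle$ be the coefficient of $s^{\deg p-1}$ in the remainder of $h$. The pairing $\langle hh'\rangle$ is nondegenerate, so the identity
$$\langle h\,w(x)\rangle=c^Th(A)x\qquad(h\in W)$$
defines $w(x)$. This map is onto by the minimality of $p$, and it satisfies (3.1).

Define $G$, $f$, $\Theta$, and $H$ as before. The proofs of (3.3) and of Lemmas 4.1 and 4.2 use only the algebra structure, so they apply unchanged. Corollary 4.3 also holds, with the value of $F(w)$ at $t_0$ in place of $F(w)_j$.

Suppose that $U\subset G$ is nonempty, open, connected, and relatively compact. Suppose also that no orbit from $U$ has a shift at distance less than $\epsilon$ from a real root of $p$. As in Proposition 6.1, if $\ell$ were noninvertible somewhere on $f^k(U)$, then $f^k(U)$ would contain a point whose shift is a real root. Hence every $f^N$ is defined and injective on $U$, and $\mu(f^N(U))=2^N\mu(U)$.

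On the other hand, all the points $[a:b]$ that occur lie in a compact subset of the real projective line that avoids the roots of $p$. The classes of $1/\ell$ therefore lie in a compact set $L\subset G$, and $f^N(U)\subset UL^N$.

The group $G$ is an abelian Lie group with finitely many components, so it is the product of a compact group and a vector space. Thus $\mu(UL^N)$ grows at most polynomially, which is a contradiction. Removing preimages of $H$ and pulling back by $\Theta$ gives density. ∎

## 9. Summary and Concluding Remarks

In suitable coordinates Wielandt iteration doubles volume exactly. A real visible eigenvalue prevents it from folding a connected set onto itself, and orbits that do not converge have, apart from a set of small measure, only polynomially much room. Every open set must therefore meet a basin of quadratic convergence.

For diagonalizable matrices this gives convergence on an open dense set under the one necessary hypothesis, that a real solution exists. The lens criterion shows that the same hypothesis does not give convergence almost everywhere.

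We have not proved that the exceptional set has measure zero when all eigenvalues are real, although we expect that it does. We have also not treated an additional eigenvalue on the boundary of the lens, or convergence of the whole sequence for defective matrices.

## Appendix A. Standard Tools

**Bounded differences [10].** Let $X$ be a function of $N$ independent random variables, and suppose that changing any one of them changes $X$ by at most $d$. Then
$$\Pr\big(|X-\mathbb EX|\ge s\big)\le2\exp\big(-2s^2/(Nd^2)\big). \tag{A.1}$$

**The ergodic theorem for angle doubling.** If $g$ is $\pi$-periodic and integrable, then $N^{-1}\sum_{k<N}g(2^k\psi)$ tends to the mean of $g$ for almost every $\psi$. In particular, $2^k\psi$ is equidistributed modulo $\pi$ for almost every $\psi$.

**The Schauder–Tychonoff theorem.** A continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.
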